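# A short proof of the criteria and corrections for indirect confounding in linear systems

Claude

*Autonomous unpublished manuscript*

## Summary

Wermuth and Cox studied recursive linear systems in which background variables are unobserved but no dependence is directly confounded. For the least squares regression of a response on its observed ancestors, they gave the distortion of the coefficients, a path criterion for it, and a correction. We derive these results from two lemmas, each proved in a few lines, on the zeros of a single vector. No separation theorem, edge matrix calculus or triangular decomposition is needed. The distortion vanishes when there is no confounding path, and is nonzero for almost all parameter values when there is one. The correction works for almost all parameter values, but in general not for all. The first lemma also gives a short proof of the theorem of Drton, Foygel and Sullivant that determines the graphs for which there are no exceptions.

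*Key words:* correlated residuals, graphical Markov models, identification, least squares regression, parameter equivalence, triangular systems

## 1 Introduction

Suppose that variables are generated one at a time by linear regressions, and that the earliest ones go unrecorded. The remaining equations keep their coefficients, but their residuals may be correlated. A dependence is directly confounded if the residuals of the response and of the explanatory variable share an unobserved source. Even when this happens nowhere, least squares need not return the generating coefficients.

An example, due to Robins and Wasserman (1997), has two treatments $Y_4$ and $Y_2$, an intermediate outcome $Y_3$ and a final outcome $Y_1$:

$$Y_1=\alpha Y_2+\gamma Y_4+\eta_1,\qquad Y_2=\delta Y_3+\eta_2,\qquad Y_3=\theta Y_4+\eta_3,\qquad Y_4=\eta_4. \tag{1}$$

Only $\eta_1$ and $\eta_3$ are correlated. The best linear predictor of $\eta_1$ from $Y_2,Y_3,Y_4$ is therefore a multiple $x_3\eta_3=x_3(Y_3-\theta Y_4)$. Least squares gives $Y_4$ the coefficient $\gamma-x_3\theta$ in place of $\gamma$.

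Wermuth and Cox treat this phenomenon in general in *On indirect confounding*, cited here as WC; see also Wermuth and Cox (2008). All our comments refer to the former text. Its main result consists of the amount of distortion (equation (12) there), graphical and matrix criteria (criterion 2 and equation (17)), and a correction (equation (13)).

Our proof follows the example. We write a linear combination of the ancestors of a response in terms of their residuals, and ask where the coefficient vector $x$ can be nonzero. The answer shows both which coefficients are distorted and when the correction can fail.

Some statements in WC need qualification. A path guarantees distortion only for almost all parameter values. Its inner nodes must be allowed to be parents of the response, as they are in the matrix criterion of WC but not in the graphical one. The regression must be on all ancestors for the absence of a path to exclude distortion. Finally, correction is not always possible. We show that each qualification is needed.

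Section 2 fixes notation and recalls earlier results. Section 3 states and proves the theorem, illustrates it, and treats regression on the parents alone and densities of arbitrary form. Section 4 compares the proof with earlier ones. An appendix gives a numerical counterexample.

## 2 Notation and earlier results

### 2.1 Triangular systems with unobserved background variables

Let mean-centred variables be generated by $AY=\varepsilon$. Here $A$ is upper triangular with unit diagonal, and $\mathrm{cov}(\varepsilon)=\Delta$ is diagonal and positive definite. Each arrow $k\leftarrow l$ of the parent graph, with $k<l$, carries a free generating coefficient $-a_{kl}$. The other off-diagonal entries of $A$ are zero.

Split the ordered nodes as $(N,M)$, with $Y_M$ unobserved. Eliminating $Y_M$ gives

$$HY_N=\eta,\qquad H=A_{NN},\qquad \kappa=\mathrm{cov}(\eta)=\Delta_N+L\Delta_ML^{\mathrm T}, \tag{2}$$

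where $L=-A_{NM}A_{MM}^{-1}$.

Call $m\in M$ a *hidden source* of $k\in N$ if a directed path leads from $m$ to $k$ with all nodes but $k$ in $M$. The entry $L_{km}$ is the sum, over such paths, of the products of their coefficients. The *recursive regression graph* $G$ has nodes $N$, the arrows within $N$, and a dashed line $k\text{ --- }l$ whenever $k$ and $l$ share a hidden source. Absence of direct confounding means that $G$ has no *double edge*, that is, no pair joined by both an arrow and a dashed line.

A *system on $G$* is any pair $(H,\kappa)$ in which $H$ is unit upper triangular, $\kappa$ is positive definite, and off-diagonal entries vanish except possibly at arrows and at dashed lines, respectively. The system is *recoverable* if no other system on $G$ has the same covariance matrix $\Sigma=H^{-1}\kappa H^{-\mathrm T}$.

"Almost all" refers to Lebesgue measure. We use the fact that a rational function which is not identically zero is nonzero almost everywhere. For instance, the covariance on a dashed line in (2) is a polynomial in $(A_{NM},A_{MM},\Delta_M)$. It is positive when all generating coefficients are positive, so it is almost always nonzero. With these background parameters fixed, $H$ is still free, and the diagonal of $\kappa$ is a translate of that of $\Delta_N$. By Fubini's theorem, each "almost all" statement below therefore holds also for almost all parameters of the generating process.

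### 2.2 Ancestors and paths

Fix a response $i$. We use the following sets of nodes of $G$:

- $a$, the ancestors of $i$, excluding $i$;
- $b$, its parents, and $g=a\setminus b$, its forefathers;
- $c$, the ancestors joined to $i$ by a dashed line.

A *dashed path* from $i$ to $k$ has the form $i\text{ --- }\cdots\text{ --- }k$, and an *ancestor path* has the form $i\leftarrow\cdots\leftarrow k$. Either runs *through* a set $T$ if all its nodes except $i$ lie in $T$. Let $D$ be the set of ancestors reached from $i$ by dashed paths through $a$.

A *confounding path* from $i$ to $j\in a$ has one of the forms

$$i\text{ --- }\cdots\text{ --- }j,\qquad\qquad i\text{ --- }\cdots\text{ --- }k\leftarrow j,$$

with at least one dashed line and with all inner nodes in $a$. One exists exactly when $j$ lies in $D$ or is a parent of a node in $D$. The collision-forefather paths of WC are those whose inner nodes lie in $g$.

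A nonempty set $T\subseteq a$ is *doubly linked* to $i$ if each of its nodes is reached from $i$ both by a dashed path through $T$ and by an ancestor path through $T$. A double edge is the case of a single node.

Let $\mathcal H$ and $\mathcal K$ be the zero-one matrices, with unit diagonals, that mark the arrows and the dashed lines. The matrix $\mathrm{clos}(\mathcal K_{aa})$ marks pairs of nodes that are equal or joined by a dashed path within $a$.

### 2.3 Earlier results on identification

Brito and Pearl (2002) showed that almost all systems on a graph without double edges are recoverable. Short proofs are in Drton, Foygel and Sullivant (2011, Corollary 3) and Foygel, Draisma and Drton (2012, Proposition 1). Drton, Foygel and Sullivant (2011, Theorem 2) showed that all systems on $G$ are recoverable exactly when, in our terms, there is no doubly linked set. We assume neither result, and both are proved below.

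## 3 Indirect confounding and its correction

Let $\pi$ be the row vector of coefficients in the least squares regression of $Y_i$ on $Y_a$, and let $\sigma_{ii|a}$ be the residual variance. The generating coefficients are $-h_{ia}$, so the *distortion* is $\pi+h_{ia}$. Put $Q=\kappa_{aa}^{-1}H_{aa}$, where $\kappa_{aa}^{-1}$ is the inverse of $\kappa_{aa}$.

**Theorem.** Let $G$ have no double edge.

**(i)** *Amount.* In every system on $G$,

$$\pi=-h_{ia}+\kappa_{ia}Q,\qquad \sigma_{ii|a}=\kappa_{ii}-\kappa_{ia}\kappa_{aa}^{-1}\kappa_{ai}. \tag{3}$$

**(ii)** *Graphical and matrix criteria.* Let $j\in a$. If there is no confounding path from $i$ to $j$, the distortion at $j$ is zero in every system. If there is one, then for any fixed nonzero covariances on the dashed lines, the distortion at $j$ is nonzero for almost all values of $H$ and of the diagonal of $\kappa$. There is such a path exactly when entry $j$ of $\mathcal K_{ia}\,\mathrm{clos}(\mathcal K_{aa})\,\mathcal H_{aa}$ is positive.

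**(iii)** *Correction.* Suppose that the rows of $Q_{cg}$ are linearly independent, which is vacuous if $c$ is empty. Given $(H_{aa},\kappa_{aa})$, the parameters $(\pi,\sigma_{ii|a})$ and $(h_{ib},\kappa_{ic},\kappa_{ii})$ then determine each other, through (3) and

$$\kappa_{ic}Q_{cg}=\pi_g,\qquad -h_{ib}=\pi_b-\kappa_{ic}Q_{cb},\qquad \kappa_{ii}=\sigma_{ii|a}+\kappa_{ia}\kappa_{aa}^{-1}\kappa_{ai}. \tag{4}$$

If this rank condition holds at every node, the system is recoverable. For each $\kappa$ and almost all $H$, the block $Q_{cc}$ is invertible at every node. The rank condition then holds, and $\kappa_{ic}=\pi_cQ_{cc}^{-1}$.

**(iv)** *Correction without exceptions.* If no node has a doubly linked set, the rank condition holds at every node of every system on $G$. Otherwise some system on $G$ is not recoverable.

The second equation in (4) corrects a sign in equation (13) of WC.

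### 3.1 Two lemmas on the zeros of a vector

Parents of ancestors are ancestors, so $\eta_a=H_{aa}Y_a$. For a row vector $x$ indexed by $a$, the variable $x\eta_a$ thus has coefficients $xH_{aa}$ on $Y_a$ and covariances $x\kappa_{aa}$ with $\eta_a$. One argument handles both products.

**Lemma 1.** Let $T=\{k\in a:x_k\neq0\}$.

(a) If $x\kappa_{aa}$ vanishes outside $c$, every node of $T$ is reached from $i$ by a dashed path through $T$.

(b) If $xH_{aa}$ vanishes outside $b$, every node of $T$ is reached from $i$ by an ancestor path through $T$.

*Proof.* Put $W=\kappa$ in (a) and $W=H$ in (b). Suppose that the set $C$ of nodes of $T$ that are not reached is nonempty. None of them is one step from $i$, so $xW_{aa}$ vanishes on $C$. Also $W_{lk}=0$ for $l\in T\setminus C$ and $k\in C$, since otherwise a path to $l$ would continue to $k$. Hence

$$0=(xW_{aa})_C=x_CW_{CC}.$$

But $W_{CC}$ is positive definite or unit triangular, so $x_C=0$. This contradicts $C\subseteq T$. ∎

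**Lemma 2.** Fix the off-diagonal entries of $\kappa$, and regard $x=\kappa_{ia}\kappa_{aa}^{-1}$ as a rational function of the diagonal entries. If a chain of nonzero covariances leads from $i$ through $a$ to $k\in a$, then $x_k\not\equiv0$.

*Proof.* Let $T=\{l\in a:x_l\not\equiv0\}$ and $U=a\setminus T$. For $l\in T$ and $m\in U$, differentiating the inverse matrix gives

$$0\equiv\frac{\partial x_m}{\partial\kappa_{ll}}=-x_l\,(\kappa_{aa}^{-1})_{lm},$$

so $(\kappa_{aa}^{-1})_{lm}\equiv0$. Thus the symmetric matrix $\kappa_{aa}^{-1}$ is block diagonal with respect to $(T,U)$, and so is $\kappa_{aa}$. Moreover $\kappa_{iU}=x_T\kappa_{TU}=0$. No chain from $i$ can therefore enter $U$. ∎

Lemma 2 uses no property of the set $a$, so it applies to any covariance matrix.

### 3.2 The amount of distortion and the path criteria

*Proof of (i).* Take $x=\kappa_{ia}\kappa_{aa}^{-1}$ and write equation $i$ as

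$$Y_i=(-h_{ia}+xH_{aa})Y_a+(\eta_i-x\eta_a).$$

The last term is uncorrelated with $\eta_a$, hence with $Y_a$. This is therefore the least squares equation, and (3) follows. ∎

*Proof of (ii).* The vector $x\kappa_{aa}=\kappa_{ia}$ vanishes outside $c$, so $x$ vanishes outside $D$ by Lemma 1(a). The distortion at $j$ is therefore

$$\sum_{k\in D:\ k=j\text{ or }k\leftarrow j}x_kh_{kj},\qquad h_{jj}=1. \tag{5}$$

Without a confounding path, the sum is empty. With one, it is nonempty, and no $x_k$ in it is identically zero, by Lemma 2. The $h_{kj}$ with $k\ne j$ are distinct free parameters on which $x$ does not depend, so the sum is not identically zero.

Finally, $\mathcal K_{ia}\,\mathrm{clos}(\mathcal K_{aa})$ is positive exactly on $D$, and multiplication by $\mathcal H_{aa}$ adds the parents of nodes in $D$. ∎

Since (5) does not involve $h_{ia}$, the entries of $\pi$ that are not identically zero are the positive entries of $\mathcal H_{ia}+\mathcal K_{ia}\,\mathrm{clos}(\mathcal K_{aa})\,\mathcal H_{aa}$. This is equation (17) of WC. If (5) has two or more terms, they can cancel at nonzero parameter values, so "almost all" cannot be dropped.

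### 3.3 Recovery of the generating coefficients

*Proof of (iii).* Equations (4) restate (3), since $h_{ig}=0$ and $\kappa_{ia}$ vanishes outside $c$. Under the rank condition, the first determines $\kappa_{ic}$, and the others then give $h_{ib}$ and $\kappa_{ii}$.

Now work from the last node to the first. The matrix $\Sigma$ and the rows of $H$ after row $i$ determine $\pi$, $H_{aa}$ and $\kappa_{aa}=H_{aa}\Sigma_{aa}H_{aa}^{\mathrm T}$, and hence row $i$. So $\Sigma$ determines $H$, and with it $\kappa=H\Sigma H^{\mathrm T}$.

As there is no double edge, $c\subseteq g$, so $Q_{cc}$ is a block of $Q_{cg}$. For fixed $\kappa$, its determinant is a polynomial in $H$. At $H=I$ it is a principal minor of $\kappa_{aa}^{-1}$, hence positive. It is therefore nonzero for almost all $H$. ∎

*Proof of (iv).* Suppose that $vQ_{cg}=0$ with $v\ne0$. Extend $v$ by zeros to $a$, and put $x=v\kappa_{aa}^{-1}\neq0$. Then $x\kappa_{aa}=v$ vanishes outside $c$, and $xH_{aa}=vQ$ vanishes outside $b$. By the two parts of Lemma 1, the set $\{k:x_k\ne0\}$ is doubly linked to $i$.

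Conversely, let $T$ be doubly linked to $i$, and put $S=T\cup\{i\}$. From each node of $T$ choose one arrow to a node of $S$. Give these arrows the generating coefficient 1, and all other arrows the coefficient 0. Define $\kappa$ by

$$z\kappa z^{\mathrm T}=\sum_{k\text{ --- }l\text{ within }S}(z_k-z_l)^2+\sum_{k\in N\setminus T}z_k^2.$$

This form is positive definite, because dashed lines connect $S$ and the second sum includes $z_i^2$.

Let $u$ and $e$ be the indicator row vectors of $S$ and of $\{i\}$. Then $uH=e$ and $u\kappa=e$. So $Y_i=u\eta$, and $Y_i$ is uncorrelated with every $\eta_k$ for $k\ne i$. Replacing equation $i$ by $Y_i=\eta_i'$ therefore gives a system on $G$ with the same $\Sigma$. It differs from the first, since the arrow chosen at the smallest node of $T$ points to $i$. ∎

This completes the proof of the theorem. The proof of (iv) did not use the absence of double edges. Its negative half concerns recovery from $G$ and $\Sigma$, without further knowledge of the hidden structure. The appendix shows that failure can also occur when the whole parent graph is known.

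### 3.4 Illustrations

*Illustration 1.* In (1), with $i=1$, we have $D=\{3\}$. By (5), $\alpha$ is undistorted, $\pi_3=x_3$ and $\pi_4=\gamma-x_3\theta$. Hence

$$\gamma=\pi_4+\pi_3\,\sigma_{34}/\sigma_{44}.$$

*Illustration 2.* The other example in WC has arrows $1\leftarrow2\leftarrow4$ and $1\leftarrow3$, the last with coefficient $\gamma$, and dashed lines $1\text{ --- }4\text{ --- }3$. Here $D=\{3,4\}$, so $\pi_3=\gamma+x_3$ and $\pi_4=x_4$. The equation $(x\kappa_{aa})_3=0$ reads $x_3\sigma_{33}+x_4\sigma_{34}=0$. Thus

$$\gamma=\pi_3+\pi_4\,\sigma_{34}/\sigma_{33}.$$

The values in the appendix of WC give $-0.3654+(-1.0746)(-0.6750)\approx0.36$, the generating coefficient.

Neither graph has a doubly linked set, and both corrections hold for all parameter values.

### 3.5 Regression on the parents alone

WC also mention conditioning on the parents only. For that regression, a confounding path is not necessary for distortion. The graph with $1\leftarrow2\leftarrow3$ and $1\text{ --- }3$ has none from 1 to 2, yet $\mathrm{cov}(\eta_1,Y_2)=-h_{23}\kappa_{13}$.

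A confounding path to $j\in b$ does remain sufficient, in the almost-everywhere sense of (ii). The distortion is now the coefficient of $Y_j$ in the regression of $\eta_i$ on $Y_b$. It is rational in the parameters, so one nonzero value suffices.

Keep one arrow from each forefather to a node of $a$, and set all other coefficients within $a$ to zero. The kept arrows lead from each $k\in a$ to a unique $r(k)\in b$, with $r(k)=k$ for $k\in b$. For $l\in b$, the variable $Y_l$ then equals

$$\zeta_l=\sum_{r(k)=l}w_k\eta_k,$$

where $w_l=1$ and the other weights can take any nonzero values. Put $r(i)=i$, $w_i=1$ and $\zeta_i=\eta_i$.

If $k\text{ --- }m$ and $r(k)\neq r(m)$, then $\mathrm{cov}(\zeta_{r(k)},\zeta_{r(m)})$ is a polynomial in the weights in which $w_kw_m$ has coefficient $\kappa_{km}\ne0$. Choose weights that make all these covariances nonzero. The variances of the $\zeta_l$ can still be varied separately, through the $\kappa_{ll}$.

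Take $k\in D$ with $k=j$ or $k\leftarrow j$, and let $\xi$ be the coefficient vector in the regression of $\zeta_i$ on $\zeta_b$. By Lemma 2, the variances can be chosen so that $\xi_{r(k)}\neq0$. If $r(k)=j$, we are done. Otherwise give the arrow $k\leftarrow j$ a coefficient $s$. Within $Y_b$ this changes only $Y_{r(k)}$, to $\zeta_{r(k)}+sw_k\zeta_j$. The coefficient of $Y_j$ becomes $\xi_j-sw_k\xi_{r(k)}$, which is nonzero for suitable $s$.

### 3.6 Densities of arbitrary form

The criterion for absence of confounding does not need linearity. Let the joint density be $\prod_k f_{k|\mathrm{par}(k)}$, with parents taken in the full parent graph. Let $R$ be the set of hidden sources of nodes in $D\cup\{i\}$, and let $R'$ be that of nodes in $a\setminus D$. These sets are disjoint by the definition of $D$.

The set $\{i\}\cup a\cup R\cup R'$ contains the parents of all its nodes. Its density is therefore $f_{i|\mathrm{par}(i)}\,p\,q$, where $p$ is the product of the factors for $D\cup R$, and $q$ is that for $(a\setminus D)\cup R'$. Only $q$ involves $y_{R'}$, and it involves neither $y_i$ nor $y_R$. Its integral over $y_{R'}$ cancels on conditioning, which leaves

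$$f_{i|a}=\frac{\int f_{i|\mathrm{par}(i)}\;p\;dy_R}{\int p\;dy_R}.$$

If there is no confounding path from $i$ to $j\in a$, then $p$ does not involve $y_j$. The observed conditional density is then an average of the generating one, with weights free of $y_j$.

If there is such a path, this conclusion fails for almost all Gaussian linear processes. Indeed, weights free of $y_j$ would give $\pi_j=-h_{ij}$, contrary to (ii). We make no claim about presence of confounding within other particular families.

## 4 Discussion

The conclusions of the theorem are essentially those of WC, Brito and Pearl (2002), and Drton, Foygel and Sullivant (2011). The simplification lies in the two steps that pass between algebra and graphs.

The first is the path criterion. WC obtain it from the separation theorem of Koster (1999), and again from the edge matrix results of Wermuth and Cox (2004). Such routes need a general theory, including the fact that an open path produces a nonzero coefficient for some parameter values. Here Lemmas 1 and 2 replace that theory. They also apply directly to the covariances produced by any given set of background variables, since only the diagonal of $\kappa$ has to vary.

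The second is the question of when correction is always possible. The proof known to us is that of Drton, Foygel and Sullivant (2011, Sections 4–6), surveyed by Drton (2016, Section 7). After reaching a rank condition, it uses four propositions and five further lemmas, and it finds the obstruction by passing to a minimal subgraph on which identification fails. Here the obstruction is the set of nonzero positions of one vector, and the lemma that recognizes it is the one already used for the path criterion. The choice of arrows and the Laplacian form in the converse are adapted from their Lemmas 4 and 5. As they note, the graphical condition occurs earlier in Shpitser and Pearl (2006).

We claim no novelty for the remaining steps. The substitution in (i), which replaces the orthogonalization and the two triangular decompositions of WC, underlies the fitting algorithm of Drton, Eichler and Richardson (2009, Theorem 4.1). Solving node by node, as in (iii), is in WC and in Brito and Pearl (2002). Evaluation at $H=I$ is the device of Drton, Foygel and Sullivant (2011, Corollary 3). The factorization in Section 3.6 is that of Tian and Pearl (2002).

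The content of Lemma 2 is a version of the familiar fact that an irreducible matrix generically has a full inverse; see Gilbert (1994). We know no source for the proof by differentiation, though it may well be folklore. Leonelli (2026) studies, by expanding determinants, which minors remain zero when only variances change.

## References

Brito, C. & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* **9**, 459–474.

Drton, M. (2016). Algebraic problems in structural equation modeling. arXiv:1612.05994.

Drton, M., Eichler, M. & Richardson, T.S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. *J. Mach. Learn. Res.* **10**, 2329–2348. Numbering as in arXiv:math/0601631.

Drton, M., Foygel, R. & Sullivant, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* **39**, 865–886.

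Foygel, R., Draisma, J. & Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* **40**, 1682–1713.

Gilbert, J.R. (1994). Predicting structure in sparse matrix computations. *SIAM J. Matrix Anal. Appl.* **15**, 62–79.

Koster, J.T.A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scand. J. Statist.* **26**, 413–431.

Leonelli, M. (2026). Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982.

Robins, J. & Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proc. 13th Conf. Uncertainty in Artificial Intelligence*, 409–420.

Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proc. 21st Nat. Conf. Artificial Intelligence*, 1219–1226.

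Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. *Proc. 18th Nat. Conf. Artificial Intelligence*, 567–573.

Wermuth, N. & Cox, D.R. (WC). On indirect confounding. Manuscript, Chalmers/Göteborgs Universitet and Nuffield College, Oxford.

Wermuth, N. & Cox, D.R. (2004). Joint response graphs and separation induced by triangular systems. *J. R. Statist. Soc. B* **66**, 687–717.

Wermuth, N. & Cox, D.R. (2008). Distortion of effects caused by indirect confounding. *Biometrika* **95**, 17–33.

## Appendix. Indirect confounding that cannot be corrected

Let $\varepsilon_1,\dots,\varepsilon_7$ be independent standard normal variables, and let $Y_m=\varepsilon_m$ be unobserved for $m=5,6,7$. For $t=\pm1$, generate

$$
\begin{aligned}
Y_1&=t\,(Y_2+Y_3-6Y_7)+\varepsilon_1, & Y_2&=-2Y_5+3Y_6+\varepsilon_2,\\
Y_3&=Y_4+Y_5+\varepsilon_3, & Y_4&=-4Y_6+Y_7+\varepsilon_4.
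\end{aligned}
$$

The graph $G$ has arrows $1\leftarrow2$ and $1\leftarrow3\leftarrow4$, and dashed lines $1\text{ --- }4\text{ --- }2\text{ --- }3$. There is no double edge, but $\{2,3,4\}$ is doubly linked to node 1. This is one of the two four-node graphs in Corollary 1 of Drton, Foygel and Sullivant (2011).

Substitution gives

$$Y_1=\varepsilon_1+t\,(\varepsilon_2+\varepsilon_3+\varepsilon_4-\varepsilon_5-\varepsilon_6-5\varepsilon_7).$$

The covariances of $Y_1$ with $Y_2$, $Y_3-Y_4$ and $Y_4$ are $t(1+2-3)$, $t(1-1)$ and $t(1+4-5)$, all zero. Its variance is 31 for both values of $t$. The two processes thus have the same observed distribution, although the generating dependences of $Y_1$ on $Y_2$ and $Y_3$ are $+1$ in one and $-1$ in the other. No correction can recover them.

The example also shows why inner nodes cannot be restricted to forefathers. The least squares coefficient of $Y_3$ is 0 rather than $t$, yet the only confounding path from 1 to 3 passes through the parent 2.
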